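\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{hypothesis}{Hypothesis}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rETH}{\textup{rETH}$^*$}
\newcommand{\WEM}{\textup{\textsc{Weighted Exact Matching}}}

\begin{document}
\title{\Large\bf The Complexity of OWA-Rules in Line-Up Elections:\\ Block Sizes and Ascents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An OWA-rule assigns candidates to $q$ positions so as to maximize an ordered weighted average of their scores. Boehmer et al.\ asked for the complexity of the harmonic rule, the inverse harmonic rule, and rules with non-increasing weights. We show that both harmonic rules are NP-hard even for polynomially bounded scores, and we give upper and lower bounds for every OWA-rule.

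Suppose that the weights are polynomially bounded non-negative integers and the scores are given in unary, and assume the almost-everywhere form of the randomized Exponential Time Hypothesis. Then the best running time for a non-increasing rule is $\prod_j(n_j+1)^{\Theta(1)}$ up to polynomial factors, where the $n_j$ are the sizes of its blocks of equal weights, ignoring trailing zeros. More generally, a rule that is non-increasing or has a positive weight at some rank $q^{\Omega(1)}$ is computable in randomized polynomial time if and only if this product is polynomial in $q$ and the weights increase at a bounded number of ranks. For non-negative scores given in binary, the same condition decides which of these rules have a fully polynomial randomized approximation scheme.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Line-up elections, Ordered weighted averages, Assignment problem, Complexity dichotomy, Exact matching.}

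\section{Introduction}

A club has to elect a chair, a treasurer, and a secretary. Three people are willing to serve, and ten members state whom they would accept in which office. The numbers of approvals are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & Chair & Treasurer & Secretary\\\hline
Ada & 6 & 2 & 0\\
Ben & 10 & 6 & 8\\
Cleo & 0 & 5 & 6
\end{tabular}
\end{center}
The board (Ada, Cleo, Ben) collects the most approvals. A club that values outstanding officers might instead weight the best, second-best, and worst result by $1,\frac12,\frac13$, and would elect (Ben, Ada, Cleo). A cautious club might use the weights $\frac13,\frac12,1$, and would elect (Ada, Ben, Cleo).

This is a \emph{line-up election}, a model due to Boehmer, Bredereck, Faliszewski, Kaczmarczyk, and Niedermeier~\cite{BBFKN}. The three procedures are the utilitarian, the harmonic, and the inverse harmonic rule. Each maximizes an ordered weighted average (OWA)~\cite{Yager}, and every choice of weights gives a rule of this kind. In a large election, however, a rule is of little use unless its winners can be found. Boehmer et al.\ computed the two harmonic rules by integer programming. They left open the complexity of these two rules and of OWA-rules with non-increasing weights in general. We study the question behind these problems: \emph{which weights can an election designer afford?}

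\paragraph{Our Contributions.}
Delete the trailing zeros of the weight vector and let $\ell$ be the remaining length. Let $n_1,\dots,n_r$ be the sizes of its \emph{blocks}, the maximal runs of equal weights. Let $a$ be the number of \emph{ascents}, the places where a weight is followed by a larger one. Our bounds are stated in terms of
\[
\kappa=\sum_{j=1}^r\log(n_j+1)+a\log(\ell+1).
\]
Some of them assume the randomized Exponential Time Hypothesis in its almost-everywhere form, which we call \rETH{} (see Section~\ref{se:model}). The number of positions is $q$.

\begin{enumerate}[itemsep=2pt]
\item \emph{Bounds for every rule.} For polynomially bounded integer weights and unary scores, a winning line-up can be found in randomized time $2^{O(\kappa)}$. Under \rETH{}, time $2^{\Omega(\kappa/\log(a+2))}$ is necessary. Both bounds hold up to polynomial factors (Theorems~\ref{th:alg} and~\ref{th:lower}). For non-increasing rules we have $a=0$, so the two exponents agree up to a constant factor.

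\item \emph{A dichotomy.} In the same setting, consider a rule that is non-increasing or satisfies $\ell\ge q^{\Omega(1)}$. This includes all monotone weight vectors and all vectors with a positive last entry. Under \rETH{}, the rule is computable in randomized polynomial time if and only if
\[
a=O(1)\qquad\text{and}\qquad\prod_{j=1}^r(n_j+1)=q^{O(1)}.
\]
For non-negative scores in binary, the same condition characterizes the existence of a fully polynomial randomized approximation scheme, or FPRAS (Theorem~\ref{th:dich}).

\item \emph{The harmonic rules.} Both are NP-hard for polynomially bounded scores. They can be computed in time $2^{O(q)}$ and, under the ordinary Exponential Time Hypothesis (ETH), not in time $2^{o(q)}$, up to polynomial factors (Corollary~\ref{co:har}).
\end{enumerate}

For exact computation with binary scores, the hard side of the dichotomy still holds, even for arbitrary rational weights. On the other side we do not obtain a polynomial-time algorithm. We show that all rules on that side reduce to \WEM{}, and that one of them is equivalent to it.

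Table~\ref{ta:sum} gives examples. Its third and fourth rules both have about $\log q$ distinct weights, and under \rETH{} only one of them is tractable. So the number of distinct weights does not determine the complexity.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
weights & $a$ & $\sum_j\log(n_j+1)$ & running time\\\hline
utilitarian, egalitarian & $\le1$ & $\Theta(\log q)$ & polynomial~\cite{Garfinkel,Kuhn}\\
any integral rule with $O(1)$ blocks & $O(1)$ & $O(\log q)$ & polynomial\\
$(\lceil\log q\rceil,\dots,3,2,1,1,\dots,1)$ & $0$ & $\Theta(\log q)$ & polynomial\\
$(1,\frac12,\frac12,\frac14,\frac14,\frac14,\frac14,\frac18,\dots)$ & $0$ & $\Theta(\log^2q)$ & $q^{\Theta(\log q)}$\\
harmonic & $0$ & $q$ & $2^{\Theta(q)}$\\
inverse harmonic & $q-1$ & $q$ & $2^{\Theta(q)}$
\end{tabular}
\caption{Randomized running times for unary scores, up to polynomial factors. Lower bounds assume \rETH{}. A rule is integral if its weights are polynomially bounded integers.}\label{ta:sum}
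\end{table}

\section{Our Model}\label{se:model}

A \emph{line-up election} $E$ consists of $q$ positions, $m\ge q$ candidates, and a rational number $\score(e)$ for each candidate-position pair $e$. A \emph{line-up} assigns a different candidate to each position. Scores are \emph{unary} if they are integers written in unary. This is the appropriate encoding for approval, Borda, or Copeland scores computed from a list of ballots. We write $[k]=\{1,\dots,k\}$, and all logarithms are binary.

\smallskip\noindent\textbf{Rules.}
An \emph{OWA-vector} is a non-zero vector $\Lambda=(\lambda_1,\dots,\lambda_q)\in\mathbb Q_{\ge0}^q$. Its indices are called \emph{ranks}. For an interval $I=\{k+1,\dots,k+n\}$ of ranks and an $n$-tuple $u$ whose $i$-th largest entry is $u[i]$, let
\[
\Lambda_I(u)=\sum_{i=1}^n\lambda_{k+i}\,u[i].
\]
The \emph{value} of a line-up is $\Lambda_{[q]}$ applied to its scores. A line-up is \emph{winning} if it has the maximum value, denoted by $\OPT$.

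A \emph{rule} specifies an OWA-vector for each $q$, computable in time $\poly(q)$. Computing a rule means finding a winning line-up; a randomized algorithm must do so with probability at least $2/3$. The harmonic rule has $\lambda_i=1/i$, and the inverse harmonic rule has $\lambda_i=1/(q+1-i)$.

\smallskip\noindent\textbf{Parameters.}
Let $\ell$ be the last rank of positive weight. A \emph{step} is a rank $k<\ell$ with $\lambda_k\ne\lambda_{k+1}$. It is an \emph{ascent} if $\lambda_k<\lambda_{k+1}$ and a \emph{descent} otherwise. The steps cut $[\ell]$ into \emph{blocks} $B_1,\dots,B_r$ of sizes $n_1,\dots,n_r$. With $a$ the number of ascents and $I\subseteq[\ell]$, set
\[
H(I)=\sum_{j=1}^r\log(|B_j\cap I|+1),\qquad H=H([\ell]),\qquad L=\log(\ell+1),\qquad\kappa=H+aL.
\]
Note that $H(I)\le|I|$ and $H(I\cup I')\le H(I)+H(I')$. For a rule, all these parameters are functions of $q$. We call a rule \emph{tame} if $a=O(1)$ and $H=O(\log q)$.

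The \emph{spread} $\sigma$ of $\Lambda$ is the least positive integer such that any two different numbers in $\{0,\lambda_1,\dots,\lambda_q\}$ differ by at least $\max_i\lambda_i/\sigma$. A rule is \emph{integral} if its weights are integers bounded by a polynomial in $q$. Integral rules have polynomial spread. So do the two harmonic rules, for which $\sigma\le q^2$.

\smallskip\noindent\textbf{Complexity assumption.}
By the sparsification lemma~\cite{IPZ}, ETH and its randomized version can be stated in terms of the number of clauses. We use the following form.

\begin{hypothesis}[\rETH]
There is a $\gamma>0$ such that every bounded-error randomized algorithm for 3-SAT has worst-case running time at least $2^{\gamma N}$ on formulas with at most $N$ clauses, for all sufficiently large $N$.
\end{hypothesis}

The usual randomized ETH asks this only for infinitely many $N$. We use the stronger form because a rule may be complicated only for a very sparse set of values of $q$.

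\section{OWA-Rules as Matching Problems}

Line-ups are matchings in a complete bipartite graph. The utilitarian and egalitarian rules correspond to the classical sum and bottleneck assignment problems~\cite{Garfinkel,Kuhn}. The closest earlier work on other weights is by Lesca, Minoux, and Perny~\cite{LMP}. They considered ``fair'' vectors, which are non-decreasing in our ordering, proved NP-hardness for this class, and solved the case of a bounded number of distinct weights in polynomial time. Hastings, Oren, and Reingold~\cite{HOR} revisited that class, gave an efficient algorithm for weights that are uniform on one interval of ranks and zero elsewhere, and used it to approximate more general objectives. Our lower bounds differ in that they apply to each rule individually: the reduction has to work with the weights it is given.

Our algorithms rely on the weighted version of the Exact Matching problem of Papadimitriou and Yannakakis~\cite{PY}. In \WEM{}, we are given a bipartite graph with edge weights, a set of red edges, and an integer $k$. We seek a heaviest perfect matching among those with exactly $k$ red edges.

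\begin{proposition}[\cite{CGM,MVV}]\label{pr:mvv}
For integer weights in $[0,W]$, \WEM{} can be solved in randomized time polynomial in $W$ and the size of the graph.
\end{proposition}

Indeed, put $\xi_ey^{[e\text{ red}]}z^{w(e)}$ in the entry of the biadjacency matrix that belongs to edge $e$. The coefficient of $y^kz^v$ in the determinant is a non-zero polynomial in the $\xi_e$ exactly when a feasible matching of weight $v$ exists. Random substitution and interpolation test this, and deleting edges one by one finds the matching. For binary weights we know of no polynomial-time algorithm. A recent preprint~\cite{Du} announces a deterministic polynomial-time algorithm for the unweighted problem; we do not use it.

El Maalouly~\cite{ElM} and El Maalouly and Wulf~\cite{EW} connected Exact Matching to one ordered objective, the sum of the $k$ heaviest edges of a perfect matching. Proposition~\ref{pr:wem} below is a weighted variant of the reduction in~\cite{EW}. Encoding several color counts in one exact weight is also known. Deza et al.~\cite{DGMP} handle $r$ colors in a matching of size $\ell$ with overhead $(\ell+1)^{r-1}$, or with overhead $2^\ell$ by an encoding of Lassota et al.~\cite{LLP}, and they suggest mixed radices. Lemma~\ref{le:code} interpolates between these encodings. Guessing threshold values is standard for ordered objectives (see, e.g.,~\cite{CS}). Finally, the routing in Lemma~\ref{le:ascents} follows the proof by Curticapean et al.~\cite{CDNW} of a theorem of Marx~\cite{Marx}.

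\section{Algorithms}

\begin{theorem}\label{th:alg}
Let an OWA-vector $\Lambda$ and an election $E$ be given, with total encoding length $n$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Finding a winning line-up reduces, in deterministic time $2^{O(\kappa)}\poly(n)$, to solving instances of \WEM{}.
\item If all weights and scores are integers of absolute value at most $W$, then a winning line-up can be found in randomized time $2^{O(\kappa)}\poly(n,W)$.
\item If all scores are non-negative, then a line-up of value at least $(1-\varepsilon)\OPT$ can be found in randomized time $2^{O(\kappa)}\poly(n,1/\varepsilon)$.
\item A winning line-up can be found in deterministic time $2^{O(\ell)}\poly(n)$.
\end{enumerate}
\end{theorem}

An \emph{$\ell$-matching} is a set of $\ell$ disjoint candidate-position pairs. Its value is $\Lambda_{[\ell]}$ applied to its scores. We first dispose of the trailing zeros.

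\begin{lemma}\label{le:kernel}
The maximum value of an $\ell$-matching is $\OPT$, and every $\ell$-matching extends to a line-up of at least the same value. In polynomial time, one can find a set $K$ of at most $2\ell^2$ pairs that contains an optimal $\ell$-matching.
\end{lemma}
\begin{proof}
The $\ell$ best pairs of a line-up form an $\ell$-matching of the same value. Conversely, every $\ell$-matching can be extended because $m\ge q$, and this does not decrease the $i$-th largest score for any $i\le\ell$.

Scan the pairs in non-increasing order of score. Add a pair to $K$ if each of its endpoints lies in fewer than $\ell$ pairs of $K$, and stop if $|K|$ reaches $2\ell^2$. Let $M$ be an optimal $\ell$-matching and let $e\in M\setminus K$. If $e$ was rejected, then one of its endpoints lies in $\ell$ pairs of $K$ that score at least as much as $e$. One of these is disjoint from the $\ell-1$ pairs of $M-e$. If $e$ was never scanned, then all $2\ell^2$ pairs of $K$ score at least as much as $e$, and at most $2\ell(\ell-1)$ of them meet $M-e$. In both cases we can replace $e$ by a pair of $K$ without loss. Repeating this moves $M$ into $K$.
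\end{proof}

The ascents cut $[\ell]$ into \emph{segments}, numbered $0,\dots,a$, on which $\Lambda$ is non-increasing. A \emph{threshold vector} $\theta$ consists of scores $\theta_1\ge\dots\ge\theta_a$ of pairs in $K$, together with $\theta_0=\infty$ and $\theta_{a+1}=-\infty$. There are at most $(2\ell^2)^a\le2^{3aL}$ such vectors. A block in segment $s$ \emph{accepts} a pair $e$ if $\theta_s\ge\score(e)\ge\theta_{s+1}$. A \emph{$\theta$-labeling} of an $\ell$-matching sends each pair to a block that accepts it, so that $B_j$ receives exactly $n_j$ pairs. The \emph{profit} of a pair is its score times the weight of its block.

\begin{lemma}\label{le:label}
The total profit of a $\theta$-labeling of an $\ell$-matching $M\subseteq K$ is at most the value of $M$. Equality holds for some $\theta$ and some $\theta$-labeling.
\end{lemma}
\begin{proof}
Sort the pairs sent to each segment by non-increasing score and give them the ranks of that segment in this order. By the rearrangement inequality, the profit does not decrease. Because of the thresholds, all of $M$ is now sorted, so the new profit is the value of $M$. For equality, sort $M$, send each pair to the block of its rank, and let $\theta_s$ be the score at the first rank of segment $s$.
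\end{proof}

The $r$ counting conditions of a labeling can be merged into one. Let $R_j=\prod_{i<j}(n_i+1)$, so that $\sum_jn_jR_j=2^H-1$.

\begin{lemma}\label{le:code}
If non-negative integers $x_1,\dots,x_r$ satisfy $\sum_jx_j=\ell$ and $\sum_jx_jR_j=2^H-1$, then $x_j=n_j$ for all $j$.
\end{lemma}
\begin{proof}
If $x_j>n_j$, then $j<r$, because $(n_r+1)R_r=2^H$. In this case, subtract $n_j+1$ from $x_j$ and add one to $x_{j+1}$. This carry preserves $\sum_jx_jR_j$ and strictly decreases $\sum_jx_j$. When no carry is possible, we have the unique mixed-radix representation of $2^H-1$, which is $(n_1,\dots,n_r)$. Its digits sum to $\ell$, so no carry took place.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
(a) Let $C_K$ and $P_K$ be the candidates and positions that occur in $K$. For each $\theta$, we build a bipartite graph on these vertices. Add $|P_K|-\ell$ dummy candidates adjacent to all of $P_K$, and $|C_K|-\ell$ dummy positions adjacent to all of $C_K$. For each $e\in K$ and each block $B_j$ that accepts $e$, join the endpoints of $e$ by a new path with $2R_j+1$ edges. The first $R_j$ odd-numbered edges of the path are red. The weight of its last edge is the profit of $e$ in $B_j$. All other edges have weight zero. The graph has size $2^H\poly(\ell)$.

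On each path, a perfect matching uses either exactly the odd-numbered edges, in which case we say that it selects the path, or exactly the even-numbered edges. Because of the dummies, it selects exactly $\ell$ paths, and they have disjoint endpoints. Every such selection extends to a perfect matching. By Lemma~\ref{le:code}, there are $2^H-1$ red edges if and only if the selection is a $\theta$-labeled $\ell$-matching, and then the weight equals the profit. We solve all these instances, extend the resulting $\ell$-matchings, and return the best line-up. It is winning by Lemmas~\ref{le:kernel} and~\ref{le:label}.

(b) Adding $W$ to all scores does not change the winners. Profits are then integers in $[0,2W^2]$, and Proposition~\ref{pr:mvv} applies. Only the call for a correct $\theta$ has to succeed.

(c) We may assume $\OPT>0$. Try each positive edge weight $\nu$ as the largest profit of a pair in an optimal labeling. Delete heavier edges, replace every weight $w$ by $\lfloor\ell w/(\varepsilon\nu)\rfloor$, and apply Proposition~\ref{pr:mvv}. A perfect matching has at most $\ell$ edges of non-zero weight. So for the correct $\theta$ and $\nu$, rounding loses at most $\varepsilon\nu\le\varepsilon\,\OPT$.

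(d) We use color-coding~\cite{AYZ}. For a set of at most $2\ell^2$ elements, one can construct in time $2^{O(\ell)}$ a family of colorings with $\ell$ colors such that every $\ell$-subset is colored injectively by some member~\cite{NSS}. Do this for $C_K$ and for $P_K$. For each pair of colorings, build a sequence of $\ell$ pairs from $K$ in non-increasing order of score, repeating no color on either side. The $i$-th pair earns $\lambda_i$ times its score. Dynamic programming over the two sets of used colors and the last pair finds the best sequence with $4^\ell\poly(\ell)$ states.
\end{proof}

\section{Hardness}

Throughout this section, we scale $\Lambda$ so that its largest entry is $1$. Positive weights, and differences between distinct weights, are then at least $1/\sigma$. Let $\Gamma=201000$.

\begin{theorem}\label{th:red}
Let an OWA-vector $\Lambda$ and a 3-CNF formula $\varphi$ with at most $N\ge1$ clauses be given, where
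\[
r>60N\qquad\text{or}\qquad\frac{\kappa}{\log(a+2)}\ge\Gamma(N+L).
\]
In polynomial time, one can compute a number $V$ and an election with $q$ candidates, $q$ positions, and integer scores in $[0,12\sigma^3\ell^5]$ such that $\OPT\ge V$ if $\varphi$ is satisfiable and $\OPT\le V-1$ otherwise.
\end{theorem}

The proof has two parts. First, we show that intervals of ranks can enforce constraints, whatever the numerical values of the weights. Second, we show that $\Lambda$ has room for enough constraints.

\subsection{From Constraints to Elections}

A \emph{system} has variables, each with between $1$ and $D$ \emph{options}, and tests. An \emph{assignment} picks one option for each variable. A \emph{port} is a function of the option of a single variable, its owner. Constant ports are allowed and have an arbitrary owner. A \emph{test} consists of an interval $I\subseteq[\ell]$ and $|I|$ ports of its own. There are two kinds.
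\begin{itemize}[itemsep=0pt]
\item \emph{Equality test.} Here $I=\{k,k+1\}$ for an ascent $k$. The ports take values in $\{0,\dots,\ell\}$. The test is passed if the two values are equal.
\item \emph{Counting test.} Here $\Lambda$ is non-increasing on $I$, and $I$ is cut at some of its descents into consecutive parts $I_1,\dots,I_t$. The ports take values in $\{0,\dots,t-1\}$. We call $t-j$ the \emph{level} of $I_j$. The test is passed if, for each $j$, exactly $|I_j|$ ports have value $t-j$.
\end{itemize}
The system is \emph{satisfiable} if some assignment passes all tests. It \emph{fits} $\Lambda$ if
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item the intervals of the tests are pairwise disjoint;
\item each variable $x$ has its own \emph{private rank} $i_x$, outside these intervals, with $\lambda_{i_x}>0$;
\item if $z$ ranks are used by tests or as private ranks, then $[\ell]$ contains an interval of at least $Dz$ unused ranks.
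\end{enumerate}

The following lemma says that on the interval of a test, the OWA is a sum of terms that each depend on one port, minus a penalty for failing.

\begin{lemma}\label{le:test}
For each test, one can compute a number $\beta$ and a function $\psi$ with values in $[0,\ell]$ such that, for every tuple $u$ of port values, the quantity
\[
\beta+\sum_i\psi(u_i)-\Lambda_I(u)
\]
is zero if the test is passed and at least $1/(2\sigma)$ otherwise.
\end{lemma}
\begin{proof}
For an equality test,
\[
\Lambda_I(u_1,u_2)=\frac{\lambda_k+\lambda_{k+1}}2(u_1+u_2)-\frac{\lambda_{k+1}-\lambda_k}2\,|u_1-u_2|.
\]
So we take $\beta=0$ and $\psi(v)=(\lambda_k+\lambda_{k+1})v/2$.

For a counting test, let $\Phi(y)$ be the sum of the first $y$ weights in $I$. For $j\in[t-1]$, let $k_j=|I_1|+\dots+|I_j|$, and let $y_j$ be the number of ports with value at least $t-j$. The test is passed exactly when $y_j=k_j$ for all $j$. Since $u[i]$ is the number of indices $j$ with $i\le y_j$, we have $\Lambda_I(u)=\sum_j\Phi(y_j)$.

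Let $s_j$ be the mean of the last weight of $I_j$ and the first weight of $I_{j+1}$. The weights in $I$ before this cut are at least $s_j+1/(2\sigma)$, and those after it are at most $s_j-1/(2\sigma)$. Hence
\[
\Phi(y_j)\le\Phi(k_j)+s_j(y_j-k_j)-\frac{|y_j-k_j|}{2\sigma},
\]
with equality if $y_j=k_j$. Set $\beta=\sum_j(\Phi(k_j)-s_jk_j)$ and $\psi(v)=\sum_{j\in[t-1]:\,t-j\le v}s_j$. Then $\sum_i\psi(u_i)=\sum_js_jy_j$, and summing over $j$ proves the claim.
\end{proof}

\begin{lemma}\label{le:embed}
From a system that fits $\Lambda$, one can compute in polynomial time a number $V$ and an election with $q$ candidates, $q$ positions, and integer scores in $[0,12\sigma^3\ell^5]$ such that $\OPT\ge V$ if the system is satisfiable and $\OPT\le V-1$ otherwise.
\end{lemma}
\begin{proof}
Set $Q=4\sigma\ell$, $A=\sigma Q\ell^2$, and $Z=2\sigma\ell^2A$.

\smallskip\noindent\emph{Canceling the terms $\psi$.}
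For a variable $x$, let $\Psi_x\in[0,\ell^2]$ be the sum of the terms $\psi(u_i)$ over all ports owned by $x$, each with the function $\psi$ of its test. This number depends only on the option of $x$. A port of a test with value $v$ gets the \emph{offset} $Qv$. We give $x$ one more port, its \emph{balancing port}, with offset
\[
b_x=\bigl\lceil Q(\ell^2-\Psi_x)/\lambda_{i_x}\bigr\rceil.
\]
All offsets are integers in $[0,A]$. For an assignment, define
\[
F=\sum_{\text{tests}}\Lambda_I(Qu)+\sum_x\lambda_{i_x}b_x,\qquad\text{and let}\qquad F_0=Q\sum_{\text{tests}}\beta+\sum_xQ\ell^2.
\]
There are at most $\ell$ variables, so rounding up adds between $0$ and $\ell$ to $F$. By Lemma~\ref{le:test}, an assignment that passes all tests has $F\ge F_0$. Any other assignment has $F\le F_0+\ell-Q/(2\sigma)\le F_0-1$. It remains to build an election in which $\OPT$ equals $\max F$ plus a known constant.

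\smallskip\noindent\emph{The graph.}
Suppose that $x$ has $D_x$ options and $d_x\ge1$ ports, including the balancing port. Note that $\sum_xd_x=z$. Create a candidate and a position for $x$. For each option, join them by a new path with $2d_x+1$ edges whose vertices alternate between candidates and positions. The first $d_x$ odd-numbered edges of the path represent the ports of $x$ and carry their offsets under this option. All other edges of the path are \emph{neutral} and have offset zero.

A perfect matching of this component uses the odd-numbered edges of one path and the even-numbered edges of all other paths. It thus picks one option, contains one edge for each port, and contains $1+(D_x-1)d_x\le Dd_x$ neutral edges. By (F3), there is an interval $J$ of unused ranks whose length is the sum of these numbers of neutral edges over all variables. For each rank in $[\ell]$ that is unused and outside $J$, add an isolated edge with offset zero. The resulting graph $G$ has $\ell$ candidates and $\ell$ positions. Its perfect matchings correspond to the assignments.

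\smallskip\noindent\emph{The scores.}
Partition $[\ell]$ into \emph{cells}: the intervals of the tests, the interval $J$, and singletons for all other ranks. Each edge belongs to a cell as follows. Ports of a test belong to its interval, balancing ports to the private rank of their owner, neutral edges to $J$, and isolated edges to their rank. A cell with first rank $i$ has \emph{base score} $Z+(\ell-i)A$. The score of an edge is the base score of its cell plus its offset. Finally, add $q-\ell$ candidates and $q-\ell$ positions, and give score zero to every pair that is not an edge of $G$. All scores are at most $Z+\ell A\le12\sigma^3\ell^5$.

A perfect matching of $G$ has exactly as many edges in each cell as the cell has ranks. Edges of earlier cells score at least as much as edges of later cells. So the matching can be sorted in such a way that the edges of each cell occupy the ranks of that cell. Its value is therefore $V_0+F$, where $V_0$ is the sum over all $i\in[\ell]$ of $\lambda_i$ times the base score of the cell containing $i$. With $S=\sum_i\lambda_i\le\ell$, this value is at least $SZ$.

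Every other $\ell$-matching has score zero at rank $\ell$, so its value is at most
\[
(S-\lambda_\ell)(Z+\ell A)\le SZ-Z/\sigma+\ell^2A<SZ.
\]
By Lemma~\ref{le:kernel}, $\OPT=V_0+\max F$. We set $V=V_0+F_0$.
\end{proof}

\subsection{Fitting a Formula into an OWA-Vector}

We represent $\varphi$ as follows. Each clause is a variable whose options are the at most seven satisfying assignments of its Boolean variables. For each Boolean variable, list the clauses in which it occurs and \emph{link} each of them to the next. A link is a pair $(f,g)$ of $0/1$-valued functions: the truth value of this Boolean variable under the option of the source clause and under the option of the target clause. Each clause is the source of at most three links and the target of at most three links. The formula is satisfiable if and only if some choice of options has $f=g$ on all links.

We say that $\Lambda$ \emph{hosts} $\varphi$ if we can construct in polynomial time a system that fits $\Lambda$ and is satisfiable exactly when $\varphi$ is. We give three sufficient conditions. The first spends one step on each link.

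\begin{lemma}\label{le:steps}
If $r>60N$, then $\Lambda$ hosts $\varphi$.
\end{lemma}
\begin{proof}
Let $k_1<\dots<k_{60N}$ be steps. The $4N$ pairs $\{k_i,k_i+1\}$ with odd $i<8N$ are disjoint and contain no rank beyond $k_{8N}$. Each contains a rank of positive weight, so $N$ of them provide the private ranks. Give each link $(f,g)$ one of the other $3N$ pairs. At an ascent, use the equality test with ports $f$ and $g$. At a descent, use the counting test with two singleton parts and ports $f$ and $1-g$. Both are passed exactly when $f=g$. We have $D=7$ and $z\le7N$, and at least $52N$ ranks of $[\ell]$ follow $k_{8N}$. This gives (F3).
\end{proof}

The second condition uses large blocks: a block of size $n$ can check about $\log n$ links at once.

\begin{lemma}\label{le:blocks}
If $H\ge390N+30(2a+1)L$, then $\Lambda$ hosts $\varphi$.
\end{lemma}
\begin{proof}
We first show that an interval $I\subseteq[\ell]$ on which $\Lambda$ is non-increasing can check any $(H(I)-L)/4$ or fewer links with one counting test. Call the non-empty intersections of $I$ with blocks \emph{pieces}. Choose a piece that has at most $|I|/2$ ranks of $I$ on each side. Of its two sides, take one with the larger value of $H$ and call the pieces on that side \emph{active}. They contain at most $|I|/2$ ranks and contribute at least $(H(I)-L)/2$ to $H(I)$. If there is no active piece, there is nothing to show. Otherwise, the parts of the test are the active pieces and one \emph{reserve} part formed by the rest of $I$. Let $v_0$ be the level of the reserve.

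Consider an active piece of size $n$ and level $v$. Let $b=\lfloor\log(n+1)\rfloor\ge\frac12\log(n+1)$. Give the piece $b$ links $(f_i,g_i)$, $0\le i<b$, using the constant link $(0,0)$ if none are left. Create
\begin{itemize}[itemsep=0pt]
\item for each $i$, $2^i$ ports with value $v$ if $f_i=1$ and value $v_0$ otherwise;
\item for each $i$, $2^i$ ports with value $v$ if $g_i=0$ and value $v_0$ otherwise;
\item $n-(2^b-1)$ constant ports with value $v$.
\end{itemize}
These are $n+2^b-1\le2n$ ports, so all active pieces together create at most $|I|$ ports. Add constant ports with value $v_0$ until there are exactly $|I|$. The number of ports with value $v$ is
\[
n+\sum_{i<b}2^if_i-\sum_{i<b}2^ig_i.
\]
It equals $n$ if and only if $f_i=g_i$ for all $i$. If all active pieces have the correct count, then so does the reserve. Hence the test is passed exactly when all its links hold. Summing $b$ over the active pieces gives at least $(H(I)-L)/4$, as claimed.

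We now place the tests. As $\ell\ge H\ge15$, we can cut $[\ell]$ into at most $30$ intervals of length at most $\ell/15$. One of them, $U$, has $H(U)\ge13N+(2a+1)L$. We only use ranks in $U$. On one side of $U$ there are at least $(\ell-|U|)/2\ge7|U|$ ranks, so (F3) holds with $D=7$.

Every block of weight zero ends in an ascent, so these blocks contribute at most $aL$ to $H(U)$. Hence $U$ contains at least $N$ ranks of positive weight. Reserve the first $N$ of them as private ranks, and let $U'$ be the part of $U$ after them. Then $H(U\setminus U')\le N+aL$, and so $H(U')\ge12N+(a+1)L$. The ascents cut $U'$ into at most $a+1$ intervals on which $\Lambda$ is non-increasing. Together these can check at least $(H(U')-(a+1)L)/4\ge3N$ links.
\end{proof}

The third condition uses the fact that an equality test can compare numbers with $\Omega(\log\ell)$ bits, even if the adjacent blocks are small. Its proof is in Appendix~\ref{se:proofs}.

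\begin{lemma}\label{le:ascents}
If $40\le a\le\frac12\ell^{1/4}$ and $N\le aL/(480\log a)$, then $\Lambda$ hosts $\varphi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:red}]
By Lemma~\ref{le:embed}, it suffices to show that $\Lambda$ hosts $\varphi$. By Lemma~\ref{le:steps}, we may assume $\kappa/\log(a+2)\ge\Gamma(N+L)$.

Suppose first that $H\ge200aL$. Then $H\ge\kappa/2\ge\Gamma(N+L)/2$. Thus $60aL\le0.3H$ and $390N+30L\le0.7H$, and Lemma~\ref{le:blocks} applies.

Otherwise $\kappa<201aL$, so $aL/\log(a+2)\ge1000(N+L)$. In particular, $a\ge1000$ and $N\le aL/(1000\log a)$. If $a\le\frac12\ell^{1/4}$, then Lemma~\ref{le:ascents} applies. If not, then $\ell+1\le16a^4\le a^5$, so $L\le5\log a$ and $N\le a/200$. Since $r>a$, Lemma~\ref{le:steps} applies.
\end{proof}

\section{Classification of Voting Rules}

We start with the two rules singled out by Boehmer et al.

\begin{corollary}\label{co:har}
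Every rule with at least $q^{\delta}$ blocks, for a fixed $\delta>0$ and all large $q$, is NP-hard to compute. If it has polynomial spread, then this holds for unary scores, and the rule has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. This applies to the harmonic and the inverse harmonic rule. Moreover, up to polynomial factors, these two rules can be computed in time $2^{O(q)}$ and, under ETH, not in time $2^{o(q)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:red} with some $q=\poly(N)$ for which $r>60N$. If the spread is polynomial, then the scores and $\OPT$ are polynomially bounded. An approximation scheme would therefore detect the additive gap of $1$ in polynomial time. The harmonic rules have $r=q$, so $q=60N+1$ suffices, which gives the bound under ETH. The upper bound is Theorem~\ref{th:alg}(d).
\end{proof}

\begin{theorem}\label{th:lower}
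Assume \rETH{}. There is a $c>0$ with the following property. Take any rule and any randomized algorithm that computes it. Let $T(q)$ be its worst-case running time on elections with $q$ candidates, $q$ positions, and integer scores in $[0,12\sigma^3q^5]$. Then
\[
T(q)\ge2^{c\kappa/\log(a+2)}\big/q^{O(1)}\qquad\text{for all large }q.
\]
The same holds if the algorithm only finds a line-up of value at least $(1-\varepsilon)\OPT$, where $\varepsilon=1/(24\sigma^3q^6)$.
\end{theorem}
\begin{proof}
Let $N(q)=\lfloor\kappa/(\Gamma\log(a+2))-L\rfloor$. Given a formula $\varphi$, define \emph{process $q$} as follows. If $\varphi$ has more than $N(q)$ clauses, the process gives no answer. Otherwise, it builds the election of Theorem~\ref{th:red} and runs the algorithm $O(\log(q+1))$ times. It answers ``satisfiable'' if some run returns a line-up of value greater than $V-1$, and ``unsatisfiable'' otherwise. Here the largest weight is scaled to $1$, so $\varepsilon\,\OPT\le1/2$. With enough repetitions, the answer is wrong with probability at most $1/(10q^2)$. The process takes at most $T(q)\,q^{O(1)}$ steps.

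Run all processes together with an exhaustive search, and return the first answer. In round $j$, the search and the processes $q\le2^j$ are each advanced to $2^j$ steps. This is a single algorithm for 3-SAT, with error at most $\sum_q1/(10q^2)<1/3$. For every $q\ge2$, it handles all formulas with at most $N(q)$ clauses in time $T(q)^{c'}q^{O(1)}$, where $c'$ is an absolute constant. By \rETH{}, this is at least $2^{\gamma N(q)}$ whenever $N(q)$ exceeds some constant. As $2^L\le q+1$, the claim follows with $c=\gamma/(c'\Gamma)$. When $N(q)$ is below that constant, $\kappa/\log(a+2)=O(\log q)$ and the claim is trivial.
\end{proof}

For non-increasing rules, $a=0$ and $2^\kappa=\prod_j(n_j+1)$. So Theorems~\ref{th:alg}(b) and~\ref{th:lower} give the following.

\begin{corollary}\label{co:noninc}
Assume \rETH{}. For every integral non-increasing rule and unary scores, the best randomized running time is $\prod_j(n_j+1)^{\Theta(1)}$ up to polynomial factors. The constants in the exponent do not depend on the rule.
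\end{corollary}

\begin{theorem}\label{th:dich}
Assume \rETH{}, and consider a rule that is non-increasing or satisfies $\ell\ge q^{\delta}$ for a fixed $\delta>0$ and all large $q$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If the rule is integral, then it can be computed in randomized polynomial time for unary scores if and only if it is tame.
\item If the rule has polynomial spread, then it has an FPRAS for non-negative binary scores if and only if it is tame.
\item For arbitrary weights and binary scores, a tame rule reduces in polynomial time to \WEM{}, and a rule that is not tame cannot be computed in randomized polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
A tame rule has $\kappa=O(\log q)$, so the positive statements follow from Theorem~\ref{th:alg}. They do not need \rETH{}.

Suppose that the rule is not tame. We claim that $\kappa/\log(a+2)$ is not $O(\log q)$. If $a$ is bounded, this holds because $H$ is not $O(\log q)$. If $a$ is unbounded, then the rule is not non-increasing, so $L\ge\delta\log q$ for large $q$. Then
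\[
\frac{\kappa}{\log(a+2)}\ge\frac{a}{\log(a+2)}\,\delta\log q,
\]
and the claim holds again. By Theorem~\ref{th:lower}, $T(q)$ is not bounded by any polynomial. The elections in that theorem have size $\poly(q)$ in binary, since $\sigma$ has $\poly(q)$ bits. If the spread is polynomial, then they also have size $\poly(q)$ in unary, and $1/\varepsilon=\poly(q)$. This proves the three negative statements.
\end{proof}

Some restriction on the spread is needed in (b). The rule with $\lambda_i=1+2^{-q-i}$ is not tame, yet it has an approximation scheme: use the utilitarian rule if $\varepsilon\ge2^{-q}$, and Theorem~\ref{th:alg}(d) otherwise. Likewise, \WEM{} cannot be avoided in (c), as we show in Appendix~\ref{se:proofs}.

\begin{proposition}\label{pr:wem}
For binary scores, computing the tame rule with $\lambda_i=2$ for $i\le q/2$ and $\lambda_i=1$ otherwise is polynomial-time equivalent to \WEM{}.
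\end{proposition}

\noindent\textbf{Summary.}
Within the scope of Theorem~\ref{th:dich}(a) and (b), tractability depends only on where the weights rise and fall, and not on their values. Rises and falls behave differently. A tractable rule can have logarithmically many descents if most of its blocks are small, but it can have only a bounded number of ascents, wherever they are placed.

\section{Discussion}

Boehmer et al.\ advised against the two harmonic rules on axiomatic grounds. Our results add a computational reason. Rounding the harmonic weights to powers of two brings the randomized running time for unary scores down to $q^{O(\log q)}$, and under \rETH{} this is optimal. A designer who wants to reward outstanding candidates efficiently can instead give individual, decreasing, polynomially bounded integer weights to the best $O(\log q)$ ranks and treat all other ranks alike.

Two questions remain open. The first is whether \WEM{} with binary weights is solvable in randomized polynomial time. By Theorem~\ref{th:alg}(a) and Proposition~\ref{pr:wem}, this is the same as asking whether all tame rules are tractable for binary scores. The second concerns rules with an unbounded number of ascents, for which our general exponents differ by the factor $\log(a+2)$. This factor comes from routing, as in Marx's theorem~\cite{Marx}. Because of it, the dichotomy does not cover rules that have unboundedly many ascents and give weight zero to all but the first $q^{o(1)}$ ranks.

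\appendix
\section{Missing Proofs}\label{se:proofs}

\subsection{Proof of Lemma~\ref{le:ascents}}

We use the following classical fact~\cite[Section~3.2]{Leighton}. For $w=2^d$, the \emph{Bene\v{s} network} is a layered directed graph with $w$ inputs, $w$ outputs, $(2d+1)w$ nodes, and $4dw$ arcs. Every matching between inputs and outputs can be realized by node-disjoint paths, and these paths can be found in polynomial time.

Let $d\ge1$ be the largest integer with $20d\,2^d\le a$, and let $w=2^d$. By maximality, and since $d+1\le\log a$, we have $w>a/(40\log a)$. Let $h=\lfloor(\log\ell)/6\rfloor$. As $\ell\ge80^4$, we have $h\ge L/12$. Thus $wh\ge N$, and we can split the clauses into $w$ groups of at most $h$ clauses each. Attach each group to its own input and its own output of the network.

Regard each link as an edge from the input of its source group to the output of its target group. This bipartite multigraph has maximum degree at most $3h$. By K\H{o}nig's edge-coloring theorem, it splits into $3h$ matchings. Route each matching along node-disjoint paths. Then every node lies on the paths of at most $3h$ links.

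The system has one variable for each group and one for each node. An option of a group consists of one option for each of its clauses. An option of a node consists of one bit for each link routed through it. So we can take $D=2^{3h}\le\sqrt\ell$. We impose three kinds of conditions:
\begin{itemize}[itemsep=0pt]
\item the two ends of each arc agree on the bits of the links that use this arc;
\item for each group, the values $f$ of the links starting there equal their bits at its input;
\item for each group, the values $g$ of the links ending there equal their bits at its output.
\end{itemize}
Given options for the groups, these conditions can be met if and only if $f=g$ on all links. Each condition compares two strings of at most $3h$ bits, and each string depends on one variable. Reading the strings as integers below $D$ turns the condition into an equality test.

There are $(4d+2)w$ tests and $(2d+2)w$ variables, which is at most $10dw\le a/2$ in total. Taking every second ascent $k$ gives at least $a/2$ disjoint pairs $\{k,k+1\}$. Each test gets one pair. Each variable gets one pair and uses its second rank, which has positive weight, as its private rank. At most $a$ ranks are used. The unused ranks form at most $a+1$ intervals, so one of them has length at least $(\ell-a)/(a+1)$. This is at least $Da$, because $Da(a+1)+a\le3a^2D\le\ell$. Hence (F3) holds.\qed

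\subsection{Proof of Proposition~\ref{pr:wem}}

One direction is Theorem~\ref{th:alg}(a). For the other, take an instance of \WEM{} with $n$ vertices on each side and $\mu$ edges. We may assume that a perfect matching exists and that $0\le k\le n$. After scaling and shifting, the weights $w(e)$ are integers in $[-W,0]$. Let $X=nW+1$.

Replace each edge $e$ by a path with three edges. Their scores are $(2X,\,0,\,w(e)-3X)$ if $e$ is red and $(0,\,0,\,w(e))$ otherwise. Add $h=n+\mu-2k\ge0$ isolated edges of score $2X$. The new graph has $q=n+\mu+h=2(h+k)$ vertices on each side. Give all other pairs a score so negative that no winning line-up uses them. This is possible with polynomially many bits because all weights of the rule are $1$ or $2$.

The remaining line-ups correspond to the perfect matchings $M$ of the original graph: the path of an edge in $M$ contributes its two outer edges, and any other path contributes its middle edge. Suppose that $M$ has $\rho$ red edges. The sum of all scores of the line-up is $2Xh-X\rho+w(M)$. Exactly $h+\rho$ scores equal $2X$, no other score is positive, and at least $h+\mu\ge h+k$ scores are non-negative. So the $q/2$ largest scores sum to $2X(h+\min(\rho,k))$. The value of the line-up is the sum of these two quantities, which is
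\[
4Xh+Xk-X|\rho-k|+w(M).
\]
Since $-X<w(M)\le0$, a winning line-up first minimizes $|\rho-k|$ and then maximizes $w(M)$. It therefore solves the given instance or shows that no feasible matching exists.\qed

\end{document}
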